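\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Concentration for random bipartite tours and factors]{Concentration for random bipartite tours and factors: all exponents, and sharp fluctuations for the quadratic cost}
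\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the cost of the random Euclidean bipartite traveling salesperson problem concentrates for every exponent $p\ge1$ and every dimension $d\ge2$. For $d\ge3$ the relative variance is $O(n^{-1+2/d})$, which removes the restriction $p<d^2/2$ of D'Achille, Mattesini and Trevisan. For $p=2$ we find the exact order of the relative variance: $n^{-2/3}$ if $d=3$, $n^{-1}\log n$ if $d=4$, and $n^{-1}$ if $d\ge5$. For $p=2$ and $d\le4$ we also identify the asymptotic variance and the limit law. The same results hold for bipartite $m$--factors, connected or not. The proofs rest on a deterministic $p\to q$ transfer principle for these problems and on a refined Poincar\'e inequality for symmetric functions.
\end{abstract}

\maketitle

\section{Introduction and overview}

Let $\bX=(X_i)_{i=1}^n$ and $\bY=(Y_j)_{j=1}^n$ be independent samples of i.i.d.\ uniform points in $Q=[0,1]^d$. This paper is about the fluctuations of the cheapest graph of a prescribed type joining $\bX$ to $\bY$, when an edge $e$ costs $|e|^p$. We consider two families of problems.
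\begin{itemize}[leftmargin=2.5em]
\item The \emph{$m$--factor} problem, $m\ge1$. Each point must be joined to exactly $m$ points of the other sample. For $m=1$ this is bipartite matching.
\item The \emph{connected $m$--factor} problem, $m\ge2$. The graph must also be connected. For $m=2$ this is the bipartite traveling salesperson problem (TSP), our main example.
\end{itemize}
We write $\cC^p$ for the optimal cost. For $d\ge3$ its mean is of order $n^{1-p/d}$.

\subsection{Main results and proof strategy (informal)}
D'Achille, Mattesini and Trevisan \cite[Theorems 2.1 and 3.4]{DMT} proved for matching and for the bipartite TSP that
\begin{equation}\label{eq:DMT}
\PP\big(|\cC^p-\EE\cC^p|\ge\lambda n^{1-p/d}\big)\le Cn^{-\theta}\lambda^{-2},\qquad\lambda>0,
\end{equation}
with some $\theta>0$, provided that $d\ge3$ and $1\le p<d^2/2$. Their proof gives $\theta=1-2/d$ for $p\le2$, and any $\theta<\frac{d^2-2p}{d(p+d)}$ for $p>2$. We improve both the range and the rate, for all the problems above.

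Theorem~\ref{thm:conc} gives \eqref{eq:DMT} with $\theta=1-2/d$ for \emph{every} $p\ge1$. It also bounds all higher moments and has a counterpart for $d=2$.

Theorem~\ref{thm:quad} gives the \emph{optimal} rate for $p=2$:
\[
\frac{\Var\cC^2}{(\EE\cC^2)^2}\asymp
\begin{cases}
(\log n)^{-2}&\text{if }d=2,\\
n^{-2/3}&\text{if }d=3,\\
n^{-1}\log n&\text{if }d=4,\\
n^{-1}&\text{if }d\ge5.
\end{cases}
\]
The limit law is a weighted sum of centred $\chi^2$ variables for $d=2,3$, and is Gaussian for $d=4$. The proofs have two ingredients.

\medskip
\paragraph{(A) \emph{Geometric input: almost optimal transport.}}
An optimiser is a union of $m$ perfect matchings, none of which need be optimal. However, one of them can be changed arbitrarily in a region, and feasibility can then be restored by moving endpoints over microscopic distances. So each matching is almost optimal wherever its edges are long. By compactness, the displacement there is close to the flux of a $p'$--harmonic function, where $p'=p/(p-1)$, and such a flux is locally bounded. A covering argument turns this into bounds on all moments of the edge lengths.

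\medskip
\paragraph{(B) \emph{Analytic tool: a Poincar\'e inequality for symmetric functions.}}
For a symmetric function of $n$ points in dimension $d\ge3$, the Poincar\'e constant improves by a factor $n^{-2/d}$, up to terms that measure the response to moving all points along a smooth gradient field $\nabla\varphi$. For $p=2$ the response to moving $\bX$ is a sum over edges,
\[
2\sum_{xy}(x-y)\cdot\nabla\varphi(x)\approx2\sum_{xy}\big(\varphi(x)-\varphi(y)\big)=2m\sum_i\big(\varphi(X_i)-\varphi(Y_i)\big).
\]
The right-hand side does not depend on the optimiser, and (A) controls the error.

\subsection{The \texorpdfstring{$p\to q$}{p to q} transfer principle}
Conjecture 1.1 of \cite{DMT} states that, for $d\ge3$, a $p$--optimal matching satisfies $\EE\sum_e|e|^q\lesssim n^{1-q/d}$ for all $q>p$. Its analogue for tours is proposed there as well. Theorem~\ref{thm:transfer} proves this bound for all the problems above and all $p>1$. It follows from an inequality valid for every configuration of points.

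\subsection{Related literature and context}
The order of the expected matching cost goes back to \cite{AKT}; see also \cite{Led,GT21}. Goldman and Trevisan \cite{GT24} studied a class of bipartite problems that contains the TSP and connected factors, and proved concentration for $p<d$. To our knowledge, \cite{DMT} is the best earlier concentration result for bipartite tours.

More is known for matching. Goldman, Koch and Trevisan \cite{GKT} proved the transfer principle and \eqref{eq:DMT} with $\theta=1-2/d$ on the torus, for $p\ge2$ and $d\ge3$, both up to logarithmic factors. Fluctuations of the quadratic matching cost on the torus are analysed by Feng and Mordant \cite{FM} for $d=2,3,4$ and by Feng \cite{Feng} for $d\ge5$. We include matching because it needs no extra work. The contribution of this paper lies in the cases $m\ge2$, and above all in the TSP, where cyclical monotonicity and Kantorovich duality are not available.

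Several ideas are borrowed. Lemma~\ref{lem:long} adapts the midpoint argument of \cite[Lemmas 2.3 and 3.6]{DMT}. Merging cycles by exchanges is Karp's patching \cite{Karp}, and related constructions for bipartite tours appear in \cite{CCDM,GT24}. Harmonic approximation of optimal transport is due to Goldman and Otto \cite{GO}. It was extended to almost minimisers of the quadratic cost in \cite{OPR} and to $p$--costs in \cite{Koch,GKT}; we prove the qualitative version that we need. The covering argument follows the scheme of Caffarelli and Peral \cite{CP}. The approximation of the quadratic matching cost by an $H^{-1}$ energy was proposed in \cite{CLPS} and justified for the planar mean in \cite{AST}. The comparison of the planar mean tour cost with twice the matching cost is from \cite{CCDM}.

\subsection{Extensions and open problems}
We do not expect $\theta=1-2/d$ to be optimal for any $p$, but step (B) uses that the gradient of $|e|^2$ is linear. The optimal exponent for tours with $p\ne2$ is left open, as is their limit law for $d\ge5$. Our transfer principle excludes $p=1$, where it is not needed for concentration. The monopartite TSP is not considered.

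\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:all} contains the transfer principle and concentration for general $p$. Section~\ref{sec:quad} is devoted to $p=2$.

\section{Concentration for every exponent}\label{sec:all}

Throughout, $d\ge2$, $m\ge1$ and $n\ge2m$. Let $\cG$ be either the set of all $m$--regular spanning subgraphs of the complete bipartite graph $K_{n,n}$ or, if $m\ge2$, the set of the connected ones. For $\bx,\by\in Q^n$ we identify the vertices with the points and put
\[
\cC^p(\bx,\by)=\min_{\gamma\in\cG}\sum_{e\in\gamma}|e|^p,\qquad \cC^p=\cC^p(\bX,\bY).
\]
Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $d$, $m$ and the exponents $p,q,s$. Set
\[
h=n^{-1/d},\qquad r_n=h\ \text{ if }d\ge3,\qquad r_n=h\sqrt{\log n}\ \text{ if }d=2.
\]
We write $W_q$ for the Wasserstein distance between measures of equal mass, identify densities with measures, and let $\mu_\bx=\frac1n\sum_i\delta_{x_i}$. For every $q\ge1$,
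\begin{equation}\label{eq:annealed}
\EE W_q^q(\mu_\bX,\one_Q)\le\EE W_q^q(\mu_\bX,\mu_\bY)\asymp r_n^q.
\end{equation}
The inequality is Jensen's. The second relation is the classical matching estimate \cite{AKT,Led,GT21}, recalled in \cite[(2.2)]{DMT}.

\begin{theorem}[\textsc{Concentration for every exponent}]\label{thm:conc}
Let $d\ge2$, $p\ge1$ and $s\ge2$. Then $\EE\cC^p\asymp nr_n^p$, and for all $n\ge2m$ and $\lambda>0$,
\[
\PP\big(|\cC^p-\EE\cC^p|\ge\lambda nr_n^p\big)\le C\,(nr_n^2)^{-s/2}\lambda^{-s}.
\]
In particular, if $d\ge3$, then \eqref{eq:DMT} holds with $\theta=1-2/d$.
\end{theorem}

\begin{theorem}[\textsc{Transfer principle}]\label{thm:transfer}
Let $1<p<q<\infty$. For all $\bx,\by\in Q^n$, every optimiser $\gamma$ of $\cC^p(\bx,\by)$ satisfies
\begin{equation}\label{eq:transfer}
\frac1n\sum_{e\in\gamma}|e|^q\lesssim h^q+W_q^q(\mu_\bx,\one_Q)+W_q^q(\mu_\by,\one_Q).
\end{equation}
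\end{theorem}

By \eqref{eq:annealed} and H\"older's inequality, it follows that for random points and $p>1$,
\begin{equation}\label{eq:moments}
\EE\sum_{e\in\gamma}|e|^q\lesssim nr_n^q\qquad\text{for every }q>0.
\end{equation}

\subsection{Exchange moves and almost minimality}
Fix $1<p<q$, the points $\bx,\by$, and an optimiser $\gamma$. An \emph{exchange} replaces two edges $xy,x'y'$ by $xy',x'y$. By K\"onig's theorem, an $m$--regular bipartite graph is a disjoint union of $m$ perfect matchings. In particular, if $m\ge2$, each of its edges lies on a cycle.

We first encode $\gamma$ by maps of the cube. Cover $Q$ by compact \emph{cells} $A_1,\dots,A_n\subset Q$ of volume $1/n$ and diameter $\lesssim h$, for instance the images of $n$ equal intervals under Hilbert's curve. The cells overlap in null sets. Put
\[
g_i=h+\max_{z\in A_i}\big(|x_i-z|+|y_i-z|\big).
\]
By Birkhoff's theorem on doubly stochastic matrices, we may label the two clouds so that $\frac1n\sum_ig_i^q$ is at most a constant times the right-hand side of \eqref{eq:transfer}.

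Split $\gamma$ into perfect matchings $\{x_iy_{\sigma_a(i)}\}_i$, $1\le a\le m$. Choose invertible measure-preserving maps $T_a$ of $Q$, defined up to null sets, with $T_aA_i=A_{\sigma_a(i)}$. Let
\[
\cT=\{T_a,T_a^{-1}:1\le a\le m\},\qquad f(z)=\max_{T\in\cT}|Tz-z|.
\]
For $z\in A_i$, let $g(z)$ be the largest $g_k$ over the indices $k$ such that $k=i$, $x_iy_k\in\gamma$ or $x_ky_i\in\gamma$. For a.e.\ $z\in A_i$ we then have
\begin{equation}\label{eq:close}
h\le g(z),\qquad|x_i-z|\le g(z),\qquad|y_{\sigma_a(i)}-T_az|\le g(z).
\end{equation}
Moreover $\int_Qg^q\le\frac{2m+1}n\sum_ig_i^q$. Thus Theorem~\ref{thm:transfer} reduces to
\begin{equation}\label{eq:goal}
\|f\|_{L^q(Q)}\lesssim\|g\|_{L^q(Q)}.
\end{equation}
Interchanging the two clouds replaces $T_a$ by $T_a^{-1}$ and preserves $f$ and $g$.

For $z\in Q$, $R>0$ and a function $u\ge0$, write
\[
Q(z,R)=Q\cap\big(z+[-R,R]^d\big),\qquad [u]_{z,R}=\Big(R^{-d}\int_{Q(z,R)}u^p\Big)^{1/p},
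\]
and let $g^*(z)=\sup_{R>0}[g]_{z,R}$.

\begin{lemma}[Long edges force local energy]\label{lem:long}
There is $C_1$ such that, for a.e.\ $z\in Q$, either $f(z)\le C_1g(z)$ or $f(z)\le C_1[f+g]_{z,f(z)}$.
\end{lemma}

\begin{proof}
Since $p>1$, we can fix $c\in(0,1/10)$ with $2(\frac12+3c)^p<(1-2c)^p$. By symmetry, assume that $\ell=f(z)=|T_az-z|$. Let $z\in A_i$ and $y=y_{\sigma_a(i)}$, and suppose that $\ell>C_1g(z)$, where $C_1\ge1/c$. Let $o=(z+T_az)/2$ and $B=\{w\in Q:|w-o|\le c\ell\}$. Then $B\subset Q(z,\ell)$ and $|B|\gtrsim\ell^d$.

Suppose that $x_k$ is at graph distance more than two from $x_i$ in $\gamma$. We claim that $x_iy$ can be exchanged with some edge $x_ky'$ without leaving $\cG$. By the distance assumption, no such exchange creates a double edge. In the connected case, $\gamma\setminus\{x_iy\}$ contains a simple path from $x_k$ to $y$, and we take $x_ky'$ to be its first edge. After the exchange the four endpoints lie in one component, so the graph is still connected. This proves the claim.

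Now let $w\in B\cap A_k$ satisfy \eqref{eq:close} with $k$ in place of $i$, and suppose that $f(w)+g(w)\le c\ell$. Then $x_k$ and $y'$ are within $2c\ell$ of $o$. Both new edges have length at most $(\frac12+3c)\ell$, whereas $|x_i-y|\ge(1-2c)\ell$. This contradicts optimality.

Hence $f+g>c\ell$ a.e.\ on $B$ outside at most $m^2$ cells. These cells have total volume $m^2h^d\le m^2(\ell/C_1)^d$, which is at most $|B|/2$ for $C_1$ large. Therefore $[f+g]_{z,\ell}\gtrsim\ell$.
\end{proof}

The next lemma replaces cyclical monotonicity.

\begin{lemma}[Almost minimality]\label{lem:almost}
Let $\Omega\subset Q$ be a closed box meeting at least $2m$ cells, and let $\Omega^+$ be the union of the cells it meets. For every $T\in\cT$,
\[
\int_\Omega|T-\id|^p\le W_p^p(\one_\Omega,\one_{T\Omega})+C\|f\|_{L^p(\Omega^+)}^{p-1}\|g\|_{L^p(\Omega^+)}.
\]
\end{lemma}

\begin{proof}
We may assume that $T=T_1$. Write $\sigma=\sigma_1$, let $\gamma'$ be the union of the other $m-1$ matchings, and let $S=\{i:A_i\cap\Omega\ne\emptyset\}$. By Birkhoff's theorem there is a permutation $\sigma'$, equal to $\sigma$ outside $S$, with
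\[
\frac1n\sum_{i\in S}\dist(A_i,A_{\sigma'(i)})^p\le W_p^p(\one_{\Omega^+},\one_{T\Omega^+}).
\]
We modify the matching $\sigma'$ until its union with $\gamma'$ belongs to $\cG$. The \emph{partner} of $i$ is the point currently matched to $x_i$.

Call two indices of $S$ adjacent if their cells intersect. This graph is connected because $\Omega$ is, and it has bounded degree by a volume count. Let $S_i$ be its ball of radius $2m$ about $i$, so that $|S_i|\ge2m$. By greedy colouring, split $S$ into a bounded number of classes, within each of which the sets $S_i$ are disjoint. A \emph{sweep} runs through $S$ class by class and lets each $i$ exchange partners with members of $S_i$. While one class is processed, a partner moves within at most one set $S_i$. So a sweep moves each partner between cells at distance $\lesssim h$.

The first sweep removes double edges. If the edge from $x_i$ to its partner lies in $\gamma'$, exchange partners with some $k\in S_i$ for which neither new edge lies in $\gamma'$. This is possible because at most $2(m-1)$ indices are excluded. After this sweep the union is a simple $m$--regular graph.

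In the connected case we make a second sweep. For each $k$ adjacent to $i$ in turn, exchange the partners of $i$ and $k$ if $x_i$ and $x_k$ lie in different components. Both deleted edges lie on cycles, so this merges the two components, and it creates no double edge. At the end, all $x_i$ with $i\in S$ lie in one component. Any other component would be a proper $m$--regular subgraph of the connected $m$--regular graph $\gamma$, which is impossible.

We have obtained a feasible matching $\sigma''=\sigma'\circ\kappa$, where $\kappa$ permutes $S$ and $\dist(A_i,A_{\kappa(i)})\lesssim h$. Thus
\[
|x_i-y_{\sigma''(i)}|\le\dist(A_{\kappa(i)},A_{\sigma'(\kappa(i))})+C(g_i+g_{\sigma''(i)}).
\]
Optimality gives $\sum_S|x_i-y_{\sigma(i)}|^p\le\sum_S|x_i-y_{\sigma''(i)}|^p$. Since $\sigma''(S)=\sigma(S)$, Minkowski's inequality and \eqref{eq:close} yield
\[
\|T-\id\|_{L^p(\Omega^+)}\le W_p(\one_{\Omega^+},\one_{T\Omega^+})+C\|g\|_{L^p(\Omega^+)}.
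\]
For nonnegative numbers, $a\le b+c$ implies $a^p\le b^p+pa^{p-1}c$. The lemma follows, because
\[
W_p^p(\one_{\Omega^+},\one_{T\Omega^+})\le W_p^p(\one_\Omega,\one_{T\Omega})+\int_{\Omega^+\setminus\Omega}|T-\id|^p.\qedhere
\]
\end{proof}

Taking $\Omega=Q$ and summing over $T\in\cT$ gives
\begin{equation}\label{eq:global}
\|f\|_{L^p(Q)}\lesssim\|g\|_{L^p(Q)}.
\end{equation}

\subsection{Harmonic approximation}
We use two known facts. First, if $\phi\in W^{1,p'}(B_1)$ is a weak solution of $\dv(|\nabla\phi|^{p'-2}\nabla\phi)=0$ in the unit ball, then by \cite{DiB,Lewis}
\begin{equation}\label{eq:lip}
\|\nabla\phi\|_{L^\infty(B_{1/2})}\lesssim\|\nabla\phi\|_{L^{p'}(B_1)}.
\end{equation}
Second, if $\Omega$ is a box and $u\in L^p(\Omega)$ satisfies $u\ge-1$ and $\int_\Omega u=0$, then
\begin{equation}\label{eq:peyre}
W_p\big(\one_\Omega,(1+u)\one_\Omega\big)\le p\|u\|_*,\qquad\|u\|_*=\sup_{\|\nabla\psi\|_{L^{p'}(\Omega)}\le1}\int_\Omega u\psi;
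\end{equation}
see \cite{Peyre,Led}. Indeed, by Hahn--Banach, the curve of densities $1+tu\ge1-t$ solves the continuity equation with a flux of $L^p$ norm $\|u\|_*$. Its $W_p$--speed is then at most $(1-t)^{1/p-1}\|u\|_*$ by \cite[Theorem 8.3.1]{AGS}.

\begin{lemma}[Large displacements carry little energy]\label{lem:harm}
There is $K=K(d,p)$ such that for every $\eta>0$ there is $\delta=\delta(\eta,d,p,m)>0$ with the following property. If $z\in Q$, $0<R\le1/20$ and $\tau>0$ satisfy
\begin{equation}\label{eq:hyp}
\sup_{t\ge R}[f]_{z,t}\le\tau,\qquad g^*(z)\le\delta\tau,\qquad\tau\le\delta R,
\end{equation}
then
\[
\int_{Q(z,5R)}f^p\one_{\{f>K\tau\}}\le\eta\tau^pR^d.
\]
\end{lemma}

\begin{proof}
Consider any sequence of configurations, optimisers and triples $(z,R,\tau)$ that satisfy \eqref{eq:hyp} with $\delta\to0$. It suffices to show that the integral is $o(\tau^pR^d)$ along a subsequence, with $K$ independent of the sequence. We omit the sequence index.

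\emph{Step 1: rescaling.}
By the symmetries of the cube, assume that $z\in[0,\frac12]^d$. Round each coordinate of $z$ down to a multiple of $R$, and move the origin to the resulting point. Divide all lengths, including $f$, $g$ and $h$, by $R$. The inequalities of Lemmas~\ref{lem:long} and \ref{lem:almost} are invariant under this change.

Let $\Omega_t$ be the intersection of the rescaled cube with $[-t,t]^d$. The image of $Q(z,5R)$ lies in $\Omega_6$. The box $\Omega_{10}$ has integer vertices, so we may assume that it is fixed. With $\eps=\tau/R\to0$, the hypotheses give
\begin{equation}\label{eq:scaled}
\int_{\Omega_t}f^p\le\eps^p(t+1)^d,\qquad\int_{\Omega_t}g^p\le\delta^p\eps^p(t+1)^d\qquad(t>0).
\end{equation}
In particular $h\to0$. By Lemma~\ref{lem:long}, at a.e.\ point of $\Omega_{10}$ either $f\le C_1g$ or $f^{p+d}\lesssim\eps^p(11+f)^d$. In the second case $f\le\rho:=C\eps^{p/(p+d)}$. Thus
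\begin{equation}\label{eq:short}
\rho\to0,\qquad\int_{\Omega_{10}}f^p\one_{\{f>\rho\}}=o(\eps^p).
\end{equation}

Fix $T\in\cT$, and put $\Omega=\Omega_9$ and $v=(T-\id)/\eps$. Along a subsequence, $v$ converges weakly in $L^p(\Omega)$ to a field $j$ with $\int_\Omega|j|^p\le10^d$.

\emph{Step 2: the limit is divergence free.}
Let $\chi\in C_c^\infty((-9,9)^d)$ and $I=(\Omega\cap\operatorname{supp}\chi)\setminus T\Omega$. On $I$, the function $f\ge|T^{-1}-\id|$ is bounded below by a positive constant depending on $\chi$. Moreover,
\[
\big|\eps^{-1}(\chi\circ T-\chi)-\nabla\chi\cdot v\big|\le C_\chi|v|\min(1,f).
\]
Hence \eqref{eq:scaled} and \eqref{eq:short} give
\begin{equation}\label{eq:weak}
|I|=o(\eps^p),\qquad\eps^{-1}(\chi\circ T-\chi)\rightharpoonup\nabla\chi\cdot j\quad\text{in }L^p(\Omega).
\end{equation}
Since $T$ preserves measure, $\int_\Omega(\chi\circ T-\chi)=-\int_I\chi$. Therefore
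\begin{equation}\label{eq:div}
\int_\Omega\nabla\chi\cdot j=0\qquad\text{for all }\chi\in C_c^\infty((-9,9)^d).
\end{equation}

\emph{Step 3: a competitor.}
Fix such a $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-8,8]^d$. We may assume that $\int_\Omega(1-\chi)|v|^p\to\alpha$ and $\int_\Omega\chi|v|^p\to\beta$. Let $b$ be a smooth vector field with compact support in the interior of $\Omega$. For small $\eps$, the map $\Phi=\id-\eps b$ is a diffeomorphism of $\Omega$.

For $w\in\Omega$, give weight $1-\chi(Tw)$ to the pair $(w,Tw)$ and weight $\chi(Tw)$ to the pair $(\Phi(Tw),Tw)$. Integrating in $w$ defines a transport plan with second marginal $\one_{T\Omega}$. By \eqref{eq:short}, its cost is at most
\[
\eps^p\Big(\alpha+\int_\Omega\chi|b|^p+o(1)\Big).
\]
Its first marginal is $(1+\eps u)\one_\Omega$, where $u$ has mean zero and, on $\Omega$,
\[
\eps u=(\Phi_\#\chi-\chi)-\Phi_\#(\chi\one_I)-(\chi\circ T-\chi).
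\]
After division by $\eps$, the first term tends uniformly to $\dv(\chi b)$. By \eqref{eq:weak}, it follows that $u\rightharpoonup u_\infty=\dv(\chi b)-\nabla\chi\cdot j$ in $L^p(\Omega)$. The embedding $W^{1,p'}(\Omega)\subset L^{p'}(\Omega)$ is compact, so $\|u\|_*\to\|u_\infty\|_*$. For smooth $\psi$, applying \eqref{eq:div} to $\chi\psi$ gives $\int_\Omega u_\infty\psi=\int_\Omega\chi(j-b)\cdot\nabla\psi$.

Since $h\to0$, Lemma~\ref{lem:almost} applies to $\Omega$, and $\Omega^+\subset\Omega_{10}$. Its error term is $o(\eps^p)$ by \eqref{eq:scaled}. Combining it with the triangle inequality for $W_p$ and \eqref{eq:peyre}, we get
\begin{equation}\label{eq:limit}
(\alpha+\beta)^{1/p}\le\Big(\alpha+\int_\Omega\chi|b|^p\Big)^{1/p}+p\sup_{\|\nabla\psi\|_{L^{p'}(\Omega)}\le1}\int_\Omega\chi(j-b)\cdot\nabla\psi.
\end{equation}
By density, this holds for every $b\in L^p(\Omega;\R^d)$.

\emph{Step 4: conclusion.}
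The choice $b=j$ gives $\beta\le\int_\Omega\chi|j|^p$. By weak convergence and uniform convexity, equality holds and $v\to j$ strongly in $L^p(\Omega_8)$.

Next take $b=j+\zeta$, where $\zeta\in L^p(\Omega_8;\R^d)$ is extended by zero and annihilates the gradients of all functions in $W^{1,p'}(\Omega_8)$. Then \eqref{eq:limit} gives $\int_{\Omega_8}|j|^p\le\int_{\Omega_8}|j+\zeta|^p$. So $|j|^{p-2}j$ annihilates every such $\zeta$. Gradients form a closed subspace of $L^{p'}$, and hence $|j|^{p-2}j=\nabla\phi$ on $\Omega_8$ for some $\phi$. Equivalently, $j=|\nabla\phi|^{p'-2}\nabla\phi$.

By \eqref{eq:div}, $\phi$ is $p'$--harmonic and satisfies the weak Neumann condition on the faces of the rescaled cube. Its even reflection across these faces is thus $p'$--harmonic in every unit ball centred in $\Omega_6$. By \eqref{eq:lip}, $|j|\le K_0$ on $\Omega_6$, where $K_0=K_0(d,p)$. Consequently,
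\[
\int_{\Omega_6}|v|^p\one_{\{|v|>2K_0\}}\le2^p\int_{\Omega_6}|v-j|^p\to0.
\]
Summing over the $2m$ maps $T$ proves the lemma with $K=2K_0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:transfer} and \ref{thm:conc}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\eta>0$, to be chosen below, and let $\delta\in(0,1)$ be as in Lemma~\ref{lem:harm}. We are free to decrease $\delta$. That lemma applies only to cubes much larger than the level $\tau$, so we use the truncated maximal function
\[
f^*(z)=\sup_{R>0}\min\big([f]_{z,R},\delta R\big).
\]
It is bounded. We have $g\le g^*$ a.e., so Lemma~\ref{lem:long} shows that for a.e.\ $z$ either $f(z)\le2C_1g^*(z)$ or $[f]_{z,f(z)}\ge f(z)/(2C_1)$. Thus
\begin{equation}\label{eq:pointwise}
f\lesssim g^*+\delta^{-1}f^*\qquad\text{a.e.}
\end{equation}

Put $K_1=(1+2^dK^p)^{1/p}$. Fix $\tau>0$ and let $E=\{f^*>K_1\tau,\ g^*\le\delta\tau\}$. Each $z\in E$ has a radius $t(z)>\tau/\delta$ with $[f]_{z,t(z)}>K_1\tau$. Let $R(z)>t(z)$ be the largest radius with $[f]_{z,R(z)}=\tau$. By \eqref{eq:global},
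\[
\tau^pR(z)^d\le\int_Qf^p\lesssim\int_Qg^p\le g^*(z)^p\le\delta^p\tau^p.
\]
So $R(z)\le1/20$ if $\delta$ is small, and $(z,R(z),\tau)$ satisfies \eqref{eq:hyp}.

Vitali's lemma selects disjoint sets $Q(z_k,R_k)$, with $z_k\in E$ and $R_k=R(z_k)$, such that $D=\bigcup_kQ(z_k,5R_k)$ contains $Q(z,R(z))$ for every $z\in E$. By the choice of $K_1$, the function $\tilde f=f\one_{D\cap\{f>K\tau\}}$ satisfies $[\tilde f]_{z,t(z)}>\tau$ for all $z\in E$. The weak $(1,1)$ maximal inequality and Lemma~\ref{lem:harm} give
\[
|E|\lesssim\tau^{-p}\int_Q\tilde f^p\le\eta\sum_kR_k^d.
\]
If $w\in Q(z_k,R_k)$, then $[f]_{w,2R_k}\ge2^{-d}\tau$ and $2\delta R_k\ge\tau$, so $f^*(w)\ge2^{-d}\tau$. Since $|Q(z_k,R_k)|\ge R_k^d$, we conclude that
\[
|\{f^*>K_1\tau\}|\le C\eta\,|\{f^*\ge2^{-d}\tau\}|+|\{g^*>\delta\tau\}|,
\]
where $C$ and $K_1$ do not depend on $\eta$ or $\delta$.

Integrate against $q\tau^{q-1}d\tau$, and choose $\eta$ with $C\eta2^{dq}\le K_1^{-q}/2$. This gives $\|f^*\|_q\lesssim\|g^*\|_q$. As $q>p$, the Hardy--Littlewood theorem gives $\|g^*\|_q\lesssim\|g\|_q$. Together with \eqref{eq:pointwise}, this proves \eqref{eq:goal}.
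\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Every feasible graph contains a perfect matching, so $\EE\cC^p\gtrsim nr_n^p$ by \eqref{eq:annealed}. The reverse bound follows from \eqref{eq:moments}, with an optimiser of $\cC^2$ as competitor.

Lipschitz functions $F$ on $Q^{2n}$ satisfy $\EE|F-\EE F|^s\le C_s\EE|\nabla F|^s$. This is the dimension-free Gaussian inequality of Maurey and Pisier \cite{Pisier}, carried to the cube by applying the normal distribution function in each coordinate. Almost everywhere, $\nabla\cC^p$ is the gradient of the cost of an optimiser $\gamma$, so $|\nabla\cC^p|^2\lesssim\sum_{e\in\gamma}|e|^{2p-2}$. By H\"older's inequality,
\[
\EE|\cC^p-\EE\cC^p|^s\lesssim n^{s/2-1}\,\EE\sum_{e\in\gamma}|e|^{(p-1)s}\lesssim n^{s/2}r_n^{(p-1)s}.
\]
The last step is \eqref{eq:moments} if $p>1$, and is trivial if $p=1$. Markov's inequality finishes the proof.
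\end{proof}

\section{Sharp concentration for the quadratic cost}\label{sec:quad}

In this section $p=2$, and we write $\cC=\cC^2(\bX,\bY)$. Distinct graphs have distinct cost polynomials, so the optimiser $\gamma$ is almost surely unique.

\begin{theorem}[\textsc{Fluctuations of the quadratic cost}]\label{thm:quad}
The following hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $d\in\{2,3\}$, then
\[
\Var\cC\to\frac{8m^2}{\pi^4}\sum_{k\in\N_0^d\setminus\{0\}}\frac1{|k|^4},\qquad
\cC-\EE\cC\xrightarrow{\rm law}\frac{2m}{\pi^2}\sum_{k\in\N_0^d\setminus\{0\}}\frac{\mathcal N_k^2-1}{|k|^2},
\]
where the $\mathcal N_k$ are independent standard Gaussian variables.
\item If $d=4$, then $\Var\cC\sim\frac{m^2}{4\pi^2}\log n$, and $(\cC-\EE\cC)/\sqrt{\Var\cC}$ converges in law to a standard Gaussian variable.
\item If $d\ge5$, then $\Var\cC\asymp n^{1-4/d}$.
\end{enumerate}
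Consequently, for $p=2$, the bound \eqref{eq:DMT} holds exactly for $\theta\le2/3$ if $d=3$, for $\theta<1$ if $d=4$, and for $\theta\le1$ if $d\ge5$.
\end{theorem}

For $k\in\N_0^d$, let $\varphi_k$ be the function $\prod_a\cos(\pi k_ax_a)$, normalised in $L^2(Q)$. These functions form an orthonormal basis of Neumann eigenfunctions of $-\Delta$, with eigenvalues $\nu_k=\pi^2|k|^2$. They satisfy $|\varphi_k|\lesssim1$ and $|\nabla\varphi_k|^2\lesssim\nu_k$. Let $\cK=\{k:0<|k|\le1/h\}$. Then
\begin{equation}\label{eq:Lambda}
|\cK|\lesssim n,\qquad\Lambda:=\sum_{k\in\cK}\nu_k^{-1}\lesssim nr_n^2,\qquad\Big(\sum_{k\in\cK}\nu_k^{-1/2}\Big)^2\lesssim n\Lambda.
\end{equation}

\subsection{A Poincar\'e inequality for symmetric functions}

\begin{lemma}\label{lem:poincare}
Let $G:Q^n\to\R$ be Lipschitz and invariant under permutations of the points. Put $\partial_kG=\sum_i\nabla_{x_i}G\cdot\nabla\varphi_k(x_i)$. Then, under the uniform measure,
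\[
\Var G\le\frac1n\sum_{k\in\cK}\nu_k^{-2}\,\EE(\partial_kG)^2+Cr_n^2\,\EE|\nabla G|^2.
\]
\end{lemma}

\begin{proof}
Let $\cF_i=\sigma(X_1,\dots,X_i)$ and $a_{i,k}=\EE[G\varphi_k(X_i)\mid\cF_{i-1}]$. Expanding the martingale increments of $G$ in the basis gives
\[
\Var G=\sum_i\sum_{k\ne0}\EE a_{i,k}^2.
\]
By Parseval and Jensen, $\sum_k\nu_k\EE a_{i,k}^2\le\EE|\nabla_{x_i}G|^2$. So the modes with $|k|>1/h$ contribute at most $h^2\EE|\nabla G|^2$.

Fix $k\in\cK$. Put $w_i=\nabla_{x_i}G\cdot\nabla\varphi_k(X_i)$ and $W=\sum_iw_i=\partial_kG$. Integration by parts gives $\nu_ka_{i,k}=\EE[w_i\mid\cF_{i-1}]$. We claim that
\begin{equation}\label{eq:hoeffding}
\sum_i\big\|\EE[w_i\mid\cF_{i-1}]\big\|_2^2\le\frac1{n+1}\Big(\|W\|_2^2+\sum_i\|w_i\|_2^2\Big).
\end{equation}
Since $\sum_i\|w_i\|_2^2\lesssim\nu_k\EE|\nabla G|^2$, the lemma follows from this claim and \eqref{eq:Lambda}.

Write $w_i=\sum_Sw_{i,S}$ and $W=\sum_SW_S$ for the orthogonal Hoeffding decompositions, indexed by $S\subset\{1,\dots,n\}$. Let $r=|S|<n$. By symmetry, $w_{i,S}$ is the same function $u_S$ for all $i\notin S$, and $\|u_S\|_2$ depends only on $r$. We have $\EE[w_i\mid\cF_{i-1}]=\sum_{S\subset\{1,\dots,i-1\}}u_S$, and the number of pairs $(i,S)$ with $|S|=r$ occurring here is $\binom n{r+1}=\binom nr\frac{n-r}{r+1}$. So the left-hand side of \eqref{eq:hoeffding} equals
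\[
\sum_{|S|<n}\frac{n-|S|}{|S|+1}\|u_S\|_2^2.
\]
Now $(n-r)u_S=W_S-\sum_{i\in S}w_{i,S}$ is a sum of $r+1$ terms. By Cauchy--Schwarz,
\[
\frac{(n-r)^2}{r+1}\|u_S\|_2^2\le\|W_S\|_2^2+\sum_{i\in S}\|w_{i,S}\|_2^2.
\]
Adding the identity $(n-r)\|u_S\|_2^2=\sum_{i\notin S}\|w_{i,S}\|_2^2$, we obtain
\[
(n+1)\frac{n-r}{r+1}\|u_S\|_2^2\le\|W_S\|_2^2+\sum_i\|w_{i,S}\|_2^2.
\]
Summing over $S$ proves \eqref{eq:hoeffding}.
\end{proof}

\subsection{Reduction to an explicit energy}
Define
\[
\xi_k=\frac1{\sqrt n}\sum_i\big(\varphi_k(X_i)-\varphi_k(Y_i)\big),\qquad\cH=\sum_{k\in\cK}\frac{\xi_k^2}{\nu_k}.
\]
Put $\Delta_n=nr_n^4(r_n/h)^{2d}$. Thus $\Delta_n=n^{1-4/d}$ if $d\ge3$, and $\Delta_n=n^{-1}\log^4n$ if $d=2$.

\begin{lemma}\label{lem:energy}
We have $\Var(\cC-m\cH)\lesssim\Delta_n$.
\end{lemma}

\begin{proof}
Let $G=\cC-m\cH$. By tensorization of the variance and the symmetry between the clouds, $\Var G\le2\EE\Var(G\mid\bY)$. We apply Lemma~\ref{lem:poincare} with $\bY$ fixed. Gradients of $\cC$ and $\cH$ are taken with respect to $\bX$.

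\emph{Step 1: the gradient term.}
We have $\EE|\nabla\cC|^2\lesssim\EE\cC\lesssim nr_n^2$. Also $\nabla_{x_i}\cH=2n^{-1/2}\nabla u(X_i)$, where $u=\sum_{l\in\cK}\nu_l^{-1}\xi_l\varphi_l$. Write
\[
\nabla u(X_1)=\frac1{\sqrt n}\sum_j\sum_{l\in\cK}\nu_l^{-1}\big(\varphi_l(X_j)-\varphi_l(Y_j)\big)\nabla\varphi_l(X_1).
\]
Given $X_1$, the terms $j\ne1$ are independent and centred, with total variance $\lesssim\Lambda$. The square of the term $j=1$ is $\lesssim\Lambda$ by \eqref{eq:Lambda}. Hence $\EE|\nabla\cH|^2\lesssim\Lambda$, and $r_n^2\EE|\nabla G|^2\lesssim nr_n^4\lesssim\Delta_n$.

\emph{Step 2: cancellation.}
Let $k\in\cK$. Every vertex has degree $m$, so
\[
\partial_k\cC=2\sum_{xy\in\gamma}(x-y)\cdot\nabla\varphi_k(x)=2m\sqrt n\,\xi_k+2\rho_k,
\]
where
\[
\rho_k=\sum_{xy\in\gamma}\big(\varphi_k(y)-\varphi_k(x)-\nabla\varphi_k(x)\cdot(y-x)\big).
\]
On the other hand, $\partial_k\cH=2\sqrt n\,\xi_k+2\omega_k$, where
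\begin{gather*}
\omega_k=\frac1n\sum_{i,j}\big(b_k(X_i,X_j)-b_k(X_i,Y_j)\big),\\
b_k(x,y)=\sum_{l\in\cK}\nu_l^{-1}\big(\nabla\varphi_l(x)\cdot\nabla\varphi_k(x)-\nu_k\one_{l=k}\big)\varphi_l(y).
\end{gather*}
The leading terms cancel, and $\partial_kG=2\rho_k-2m\omega_k$.

\emph{Step 3: the terms $\omega_k$.}
The kernel $b_k$ has mean zero in each variable. It satisfies $\|b_k\|_2^2\lesssim\nu_k\Lambda$ and, by \eqref{eq:Lambda}, $\|b_k\|_\infty^2\lesssim n\nu_k\Lambda$. By orthogonality, the part of $\omega_k$ other than $\frac1n\sum_ib_k(X_i,X_i)$ has second moment $\lesssim\|b_k\|_2^2$. This diagonal part has variance at most $\|b_k\|_\infty^2/n$, and its mean is
\[
\int_Qb_k(x,x)\,dx=\frac12\int_Q\nabla D\cdot\nabla\varphi_k=\frac{\nu_k}2\int_QD\varphi_k,\qquad D=\sum_{l\in\cK}\nu_l^{-1}\varphi_l^2\lesssim\Lambda.
\]
By Bessel's inequality,
\[
\frac1n\sum_{k\in\cK}\nu_k^{-2}\EE\omega_k^2\lesssim\frac{\Lambda^2+\|D\|_2^2}n\lesssim nr_n^4\lesssim\Delta_n.
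\]

\emph{Step 4: the terms $\rho_k$.}
We argue by duality. Let $\psi=\sum_{k\in\cK}c_k\nu_k^{-1}\varphi_k$ with $\sum_kc_k^2=1$. For each integer $j\ge0$ we have $\int_Q|\nabla^{j+2}\psi|^2=\sum_kc_k^2\nu_k^j\le(\pi/h)^{2j}$. Divide $Q$ into equal cubes $P$ of side $\asymp h$. The Sobolev embedding on each of them gives
\[
\sum_P\sup_P|\nabla^2\psi|^2\lesssim h^{-d}\sum_{j=0}^dh^{2j}\int_Q|\nabla^{j+2}\psi|^2\lesssim n.
\]
Put $\psi^*(x)=\sup_{y\in Q}|\nabla^2\psi(y)|(1+|x-y|/h)^{-d}$. Since $\sum_P(1+\dist(P,P')/h)^{-2d}\lesssim1$ for each $P'$, we also have $\sum_P\sup_P(\psi^*)^2\lesssim n$. By Taylor's formula,
\[
\sum_{k\in\cK}c_k\nu_k^{-1}\rho_k\le\sum_{e=xy\in\gamma}|e|^2(1+|e|/h)^d\,\psi^*(x).
\]
For $e=xy$, let $N_e$ be the number of points of $\bX$ in the cube $P$ containing $x$. Then $\sum_e\psi^*(x)^2/N_e\lesssim n$. Applying Cauchy--Schwarz and taking the supremum over $(c_k)$, we get
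\[
\frac1n\sum_{k\in\cK}\nu_k^{-2}\rho_k^2\lesssim\sum_{e\in\gamma}|e|^4(1+|e|/h)^{2d}N_e.
\]
The number of points in each cube is binomial with bounded mean, so $\EE\sum_eN_e^2\lesssim n$. By Cauchy--Schwarz and \eqref{eq:moments}, the right-hand side has expectation $\lesssim\Delta_n$.
\end{proof}

\subsection{A lower bound on the variance}
For $d\ge5$ the error $\Delta_n$ is as large as the main term, so a separate lower bound is needed. We use an integration by parts of Cram\'er--Rao type, along a field that spreads out tight clusters of $\bX$.

\begin{lemma}\label{lem:lower}
If $d\ge3$, then $\Var\cC\gtrsim n^{1-4/d}$.
\end{lemma}

\begin{proof}
Fix two smooth functions with values in $[0,1]$. The first, $\chi$, has compact support in $(0,1)^d$ and equals one on $[\frac14,\frac34]^d$. The second, $\vartheta$, is radial and is positive exactly on $\{\frac1{4m}<|x|<1\}$. Let $\delta>0$ be small. For sets $I$ of $m+1$ indices, put
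\[
\zeta_I=\prod_{i\in I}\chi(X_i)\prod_{\{i,j\}\subset I}\vartheta\Big(\frac{X_i-X_j}{\delta h}\Big),\qquad V_i=\sum_{I\ni i}\zeta_I\sum_{j\in I}(X_i-X_j).
\]
Then $\EE\zeta_I\asymp\delta^{dm}n^{-m}$.

The divergence of $V=(V_i)_i$ on $Q^n$ is a sum over $I$ of bounded, centred functions of $(X_i)_{i\in I}$, each vanishing unless these points are within $h$ of one another. Disjoint sets give independent terms. For each $t\le2m+1$, there are $O(n^t)$ intersecting pairs $I,J$ with $|I\cup J|=t$, and each has covariance $O(n^{1-t})$. So $\EE(\dv V)^2\lesssim n$. Since $V_i=0$ when $X_i\in\partial Q$, integration by parts gives
\begin{equation}\label{eq:CR}
|\EE[\nabla\cC\cdot V]|=|\EE[(\cC-\EE\cC)\dv V]|\lesssim\sqrt{n\Var\cC}.
\end{equation}

Let $s_i\in\R^d$ be the sum of the neighbours of $X_i$ in $\gamma$, and let $J_{ij}=(X_i-X_j)\cdot(s_i-s_j)$. Interchanging the neighbourhoods of $X_i$ and $X_j$ preserves feasibility and changes the cost by $2J_{ij}$. Hence $J_{ij}\ge0$. From $\nabla_{x_i}\cC=2(mX_i-s_i)$ we get
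\begin{equation}\label{eq:work}
\nabla\cC\cdot V=2\sum_I\zeta_I\sum_{\{i,j\}\subset I}\big(m|X_i-X_j|^2-J_{ij}\big).
\end{equation}

Fix $I$, and let $\PP^*$ be the law with density $\zeta_I/\EE\zeta_I$. We claim that, if $\delta$ is small enough independently of $n$,
\begin{equation}\label{eq:gain}
\PP^*\Big(\max_{\{i,j\}\subset I}J_{ij}\ge\delta^{3/2}h^2\Big)\ge\frac12.
\end{equation}
Put $L=\delta^{-1/(8md)}$. We exclude two events.

First, for $i\in I$, let $B_i$ be the event that some edge at $X_i$ is longer than $Lh$. The number of points within $h$ of $X_i$ has bounded moments, and therefore so does $\sum_{I'\ni i}\zeta_{I'}$. By exchangeability, Cauchy--Schwarz and \eqref{eq:moments}, for every $q$,
\[
\EE[\zeta_I\one_{B_i}]=\binom{n-1}m^{-1}\EE\Big[\one_{B_i}\sum_{I'\ni i}\zeta_{I'}\Big]\lesssim n^{-m}\PP(B_i)^{1/2}\lesssim n^{-m}L^{-q}.
\]
Taking $q$ large gives $\PP^*(B_i)\lesssim\delta$.

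Second, fix distinct $i,j\in I$. Consider the event that two different $m$--element sets of points of $\bY$, all within $2Lh$ of $X_i$, have sums $s,s'$ with $|(X_i-X_j)\cdot(s-s')|<\delta^{3/2}h^2$. After cancellation, $s-s'$ is a nonempty signed sum of at most $2m$ distinct points. Given $\bX$ and all but one of these, the last must lie in a slab of width $\lesssim\delta^{1/2}h$, because $|X_i-X_j|\ge\delta h/(4m)$. Under $\PP^*$ the sample $\bY$ is still uniform and independent of $\bX$. By a union bound, the event has probability $\lesssim L^{2md}\delta^{1/2}=\delta^{1/4}$.

Each point of $\bY$ has degree $m$, so two of the $m+1$ points indexed by $I$ have different neighbourhoods. Outside the excluded events, this pair satisfies $J_{ij}=|J_{ij}|\ge\delta^{3/2}h^2$. This proves \eqref{eq:gain}.

The inner sum in \eqref{eq:work} therefore has $\PP^*$--mean at most $(m^3\delta^2-\frac12\delta^{3/2})h^2$. Fix $\delta$ so small that this is negative. Summing over $I$ gives $|\EE[\nabla\cC\cdot V]|\gtrsim nh^2$, and \eqref{eq:CR} yields $\Var\cC\gtrsim nh^4$.
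\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}}

\begin{proof}
Let $Z_i=(X_i,Y_i)$ and $F_k(x,y)=\varphi_k(x)-\varphi_k(y)$. For $k,l\ne0$, the variables $F_k(Z_1)$ are centred and $\EE[F_k(Z_1)F_l(Z_1)]=2\cdot\one_{k=l}$. Put
\[
U_k=\frac1n\sum_{i\ne j}F_k(Z_i)F_k(Z_j)=\xi_k^2-\frac1n\sum_iF_k(Z_i)^2,\qquad U=\sum_{k\in\cK}\nu_k^{-1}U_k.
\]
The $U_k$ are centred and orthogonal, with $\EE U_k^2=8(1-1/n)$. The difference $\cH-U$ is an average of $n$ i.i.d.\ variables bounded by $C\Lambda$, so its variance is $\lesssim\Lambda^2/n\lesssim\Delta_n$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:final}
\EE(\cC-\EE\cC-mU)^2\lesssim\Delta_n,\qquad\EE U^2=8\Big(1-\frac1n\Big)\sum_{k\in\cK}\nu_k^{-2}.
\end{equation}

If $d\le3$, then $\Delta_n\to0$ and $\sum_{k\ne0}\nu_k^{-2}<\infty$. By the central limit theorem and the law of large numbers, any finite family of the $U_k$ converges in law to the corresponding family $2(\mathcal N_k^2-1)$. The tail of the series for $U$ is small in $L^2$, uniformly in $n$. This proves (i).

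If $d=4$, then $\Delta_n=1$. The unit sphere of $\R^4$ has area $2\pi^2$, so
\[
\sum_{k\in\cK}\nu_k^{-2}\sim\frac1{\pi^4}\cdot\frac{2\pi^2}{16}\log\frac1h=\frac{\log n}{32\pi^2}.
\]
This gives the variance in (ii). For the limit law, note that $U$ is a multiple of the $U$--statistic with the symmetric degenerate kernel $H(z,z')=\sum_{k\in\cK}\nu_k^{-1}F_k(z)F_k(z')$. Put $\Gamma(z,z')=\EE[H(Z_1,z)H(Z_1,z')]$. By Hall's theorem \cite[Theorem 1]{Hall}, the standardised statistic is asymptotically Gaussian provided that
\[
\EE\Gamma(Z_1,Z_2)^2+n^{-1}\EE H(Z_1,Z_2)^4=o\big((\EE H(Z_1,Z_2)^2)^2\big).
\]
Here $\EE H^2\asymp\log n$ and $\EE\Gamma^2=16\sum_{k\in\cK}\nu_k^{-4}\lesssim1$. Also $\|H\|_\infty^2\lesssim\Lambda^2\lesssim n$, so $n^{-1}\EE H^4\lesssim\log n$. This proves (ii).

If $d\ge5$, then $\sum_{k\in\cK}\nu_k^{-2}\lesssim n^{1-4/d}$. So (iii) follows from \eqref{eq:final} and Lemma~\ref{lem:lower}.

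Finally, Chebyshev's inequality gives \eqref{eq:DMT} for the stated values of $\theta$. For $d=3,4$ the limit laws exclude all other values. For $d\ge5$, integrating \eqref{eq:DMT} in $\lambda$ and using $0\le\cC\lesssim n$ gives $\Var\cC\lesssim n^{2-4/d-\theta}\log n$. By (iii), this forces $\theta\le1$.
\end{proof}

\end{document}
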